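# Unique Entity Estimation with False Links: Exact Minimax Risk and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unique entity estimation asks how many distinct entities lie behind $M$ noisy records. Existing sampling estimators allow true links to be missed, but assume that every reported link is correct. We study the problem when, independently, each matching pair is linked with a fixed probability $p$ and each non-matching pair with probability $q$. Nothing is assumed about the number or sizes of the entities. We prove that the minimax mean squared error has order $\min\{M^2,\,M+M^2q+M^3q^3\}$, and we find its exact leading constant when $M^{-1}\ll q\ll M^{-1/3}$. Thus entities can be counted with error $o(M)$ if and only if $q=o(M^{-1/3})$, although the duplicate of a record cannot be identified once $q\gg M^{-1}$. Our estimator is asymptotically normal, with a standard error computed from the data. If $q$ is only known to be at most $\bar q\ge 1/M$, the minimax risk has order $\min\{M^2,M^{5/2}\bar q\}$ and the threshold moves to $M^{-1/2}$.

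## 1 Introduction

Casualties of the Syrian conflict were recorded by several organizations, and many victims appear more than once. Chen, Shrivastava and Steorts (2018) proposed estimating the number of distinct victims without resolving every record. They sample pairs by locality sensitive hashing (LSH), label the pairs with a classifier, and reweight the connected components of the resulting graph. Their estimator, the LSHE, corrects for missed links. Its analysis takes every reported link to be true, and assumes that entities with four or more records stay connected.

The premise of that work is that counting entities is easier than resolving them. We ask how much easier it is when the links can be wrong. We want an answer with three properties:

1. It allows both missed links and false links.
2. It makes no assumption on how often an entity is duplicated.
3. Its error is provably the smallest possible, and it comes with a valid standard error.

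Our model adds false links to the one under which the LSHE was analyzed. An unknown partition divides $M$ records into $n$ entities. For each pair $e$ of records we observe an independent label

$$
Y_e\sim\begin{cases}\text{Bernoulli}(p)&\text{if both records belong to one entity,}\\ \text{Bernoulli}(q)&\text{otherwise.}\end{cases}\tag{1}
$$

Here $Y_e=1$ means that the pair was sampled and declared a match. The recall $p\in(0,1)$ is fixed and known. The false link rate $q$ may depend on $M$.

### 1.1 Related Work for Unique Entity Estimation

Frank (1978) and Klusowski and Wu (2020) estimate the number of components of a graph from an error-free induced subgraph. The latter use an alternating sum of clique counts, which is also our starting point. Products of debiased labels have been used to estimate subgraph densities (Chang, Kolaczyk and Yao, 2022) and the entropy of hidden classes (Yu and Liu, 2026).

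Johndrow, Lum and Dunson (2018) show that entity resolution is often impossible in Gaussian mixture models. Their simulations suggest that population size can still be estimated, and they ask which functionals are estimable. In the other direction, Rush et al. (2023) show that, for low-degree tests and a few large planted communities, counting is as hard as finding.

Model (1) is a planted partition model with as many as $M$ communities. Gösgens and Dreveton (2025) recover communities of unequal sizes under conditions that include $q=o(M^{-4/5})$. Their method gives the number of communities when recovery is exact, and an upper bound otherwise. Carpentier, Giraud and Verzelen (2025) use clique counts for recovery.

The closest work concerns detection of a planted matching when the edge count is uninformative. Janson (1994b), Wee and Mao (2025) and Addario-Berry et al. (2026) locate that threshold at $q\asymp M^{-1/2}$. The last two papers attain it with signed wedge counts and with degree variances, respectively. Our estimator for unknown $q$ builds on this statistic, and the obstruction at $M^{-1/2}$ is the one they found. To our knowledge, the minimax risk for $n$ with false links and the threshold $M^{-1/3}$ are new.

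Section 2 reviews the subgraph counts we use. Section 3 gives the estimators and main theorems, and Section 4 discusses their scope. The theorems are proved in Appendix A.

### 1.2 False Links in the Syrian Application

Chen et al. reduce 354,996 records to an estimated $191{,}874\pm1{,}772$ victims, using a classifier with reported precision 0.99. About 163,000 records are merged away, so this precision leaves room for false links in numbers comparable to the standard error.

With more false links, component counts fail completely. If $Mq\to\infty$, the observed graph has $o(M)$ components with high probability. The LSHE is then $o(M)$ even when all $M$ records are distinct.

### 1.3 Challenges and Proposed Solutions

False links cannot simply be removed, because a true link inside a two-record entity looks like a false one. They can be cancelled on average by centering the labels. However, the resulting unbiased estimator uses cliques of every size, and its variance explodes on large entities. We therefore resolve the dense parts of the graph, apply centered counts to the remaining records, and choose weights that remove the bias caused by this selection.

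**Our Contributions:** We determine the minimax risk for every $q\in[0,p]$ up to constants, and exactly to first order when $M^{-1}\ll q\ll M^{-1/3}$ (Theorems 1 and 2). We give confidence intervals (Theorem 3) and determine the cost of not knowing $q$ (Theorem 4). The results separate three tasks.

| Task | Condition on false links |
|---|---|
| Identify a record's only duplicate | impossible if $q\gg M^{-1}$ |
| Count to within $o(M)$, unknown $q\le\bar q$ | possible if and only if $\bar q\ll M^{-1/2}$ |
| Count to within $o(M)$, known $q$ | possible if and only if $q\ll M^{-1/3}$ |

## 2 Variants of Subgraph Counts

### 2.1 Clique Counts

An entity with $k\ge1$ records contains $\binom kj$ sets of size $j$, and $\sum_{j\ge1}(-1)^{j-1}\binom kj=1$. More generally, any function $h$ on the positive integers satisfies

$$
h(k)=\sum_{j\ge1}a_j\binom kj,\qquad a_j=\sum_{i=1}^j(-1)^{j-i}\binom ji h(i).\tag{2}
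$$

### 2.2 Signed Counts

For $q<p$, a pair $e$ and a set $Q$ of records, put

$$
Z_e=\frac{Y_e-q}{p-q},\qquad Z_Q=\prod_{e\subseteq Q}Z_e,\qquad \rho=\frac{q(1-q)}{(p-q)^2}.
$$

Then $\mathbb EZ_Q$ is 1 if $Q$ lies in one entity, and 0 otherwise. A non-matching pair has $\operatorname{Var}Z_e=\rho$. We use the following limit theorem.

**Fact 1** (Janson, 1994a; Janson, Łuczak and Ruciński, 2000, Section 6.4). *Let $Y$ be the Erdős–Rényi graph $G(u,q)$, with $q\to0$ and $uq\to\infty$. The sums $\sum_{|Q|=2}Z_Q$ and $\sum_{|Q|=3}Z_Q$ have variances $\binom u2\rho$ and $\binom u3\rho^3$. After standardization they converge jointly to independent standard normals.*

### 2.3 Cores

Fix $s=14$. Given a graph, take the union of its $s$-cliques. We call the connected components of this union *cores*. A vertex in no core is *unresolved*. This is a variant of clique percolation (Derényi, Palla and Vicsek, 2005).

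## 3 Unique Entity Estimation with False Links

### 3.1 Notation

Let $G'$ be the observed graph, with edges $\{e:Y_e=1\}$. A pair is a *match* if it lies in one entity, and *crossing* otherwise. A set of records is *mixed* if it meets at least two entities. For a bounded function $h\ge0$, let $n(h)=\sum_E h(|E|)$, where $E$ runs over the entities. The choice $h\equiv1$ gives $n$.

The minimax risk is

$$
R(M,q)=\inf_{\hat n}\ \max_{\text{partitions}}\ \mathbb E(\hat n-n)^2 .
$$

Constants $c,C>0$ depend only on $p$, and on $\sup h$ or $\delta$ where these appear. Throughout, $M$ exceeds a constant depending on $p$.

### 3.2 Illustrative Example

Six records may form three duplicated pairs, giving three entities. They may instead form one triple and three singletons, giving four. Both arrangements have three matches, so the expected number of links is the same. What separates them is a triangle.

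Suppose that no entity has more than three records. Then

$$
M-\sum_{|Q|=2}Z_Q+\sum_{|Q|=3}Z_Q\tag{3}
$$

is unbiased for $n$. False links add variance of order $M^2q$ to the first sum and $M^3q^3$ to the second. The latter reaches $M^2$ at $q=M^{-1/3}$. We show that no estimator avoids these two terms, and that entities of arbitrary size cost nothing more.

### 3.3 Proposed Unique Entity Estimator

False links attached to a large entity can create spurious cliques, so we first *screen* the graph. For each $s$-set $T$, let $\Gamma(T)$ be the set of records linked in $G'$ to every member of $T$. If $|\Gamma(T)|\ge\log^2M$, put

$$
K(T)=\{v\notin T:\ v\text{ has at least }p|\Gamma(T)|/2\text{ neighbors in }\Gamma(T)\},
$$

and mark all links between $K(T)$ and the complement of $K(T)\cup T$. The screened graph is $G'$ without the marked links.

Let $U$ be the set of unresolved records of the screened graph, and let $u=|U|$. Using the original labels, set $S_j=\sum_{Q\subseteq U,\,|Q|=j}Z_Q$. Consider

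$$
\sum_{j=1}^{s-1}a_jS_j+\sum_{\text{cores }B}w_{|B|},\tag{4}
$$

with $a_j$ from (2). To choose the weights $w_k$, let $F_k$ be the value of (4) on a single entity $G(k,p)$, with cores found without screening. Let $u_k$ be its number of unresolved vertices.

**Lemma 1.** *Let $q\le p/2$. There are unique weights $w_s,w_{s+1},\dots$ such that $\mathbb EF_k=h(k)$ for all $k\ge1$. They satisfy $|w_k-h(k)|\le Ce^{-ck}$. Each fixed moment of $F_k$ and of $u_k$ is bounded uniformly in $k$ and $q$.*

The *Signed Clique Estimator* (SCE) $\hat n(h)$ is (4) with these weights, truncated to $[0,M\sup h]$. We write $\hat n$ when $h\equiv1$, in which case $a_j=(-1)^{j-1}$.

### 3.4 Optimality Properties of the SCE

**Theorem 1.** *Let $q\le M^{-1/3}$. For every partition,*

$$
\mathbb E\big(\hat n(h)-n(h)\big)^2\le C\,(n+n^2q+n^3q^3).
$$

*Outside an event of probability at most $M^{-2}$, expression (4) equals a random variable whose mean is exactly $n(h)$.*

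Our main theorem shows that this is the best possible.

**Theorem 2.** *(a) For all $0\le q\le p$,*

$$
c\le\frac{R(M,q)}{\min\{M^2,\ M+M^2q+M^3q^3\}}\le C .
$$

*In particular, $R(M,q)=o(M^2)$ if and only if $q=o(M^{-1/3})$.*

*(b) If $Mq\to\infty$ and $Mq^3\to0$, then*

$$
R(M,q)=(1+o(1))\left(\frac{M^2q}{2p^2}+\frac{M^3q^3}{6p^6}\right),
$$

*and the SCE attains this risk.*

*Both lower bounds hold even if every entity is known to have at most three records.*

The SCE can also estimate its own variance. Let $V(k)=\operatorname{Var}F_k$ for $h\equiv1$. This function is bounded by Lemma 1, so we may define

$$
\hat\sigma^2=\hat n(V)+\binom u2\rho+\binom u3\rho^3 .
$$

**Theorem 3.** *Suppose that $Mq^3\to0$ and $n\to\infty$. Suppose also that, for a fixed $\delta>0$, at least $\delta n$ entities have between 2 and 13 records. Then $(\hat n-n)/\hat\sigma$ converges in distribution to $N(0,1)$.*

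### 3.5 Counting versus Linking

**Proposition 1.** *Let $0<q\le p$. Choose uniformly a partition into $\lfloor M/4\rfloor$ pairs and otherwise singletons, conditioned on record 1 being in a pair. Any rule names the duplicate of record 1 with probability at most $2p/(Mq)$.*

*Proof.* Reveal all the other pairs. The duplicate is then uniform over at least $M/2$ candidates. Let $P_v$ be the law of the data when the duplicate is $v$, and let $P$ be the law when record 1 is a singleton. Then $P_v\le(p/q)P$. The success probability is therefore at most $\frac2M\cdot\frac pq\sum_vP(\text{the rule names }v)\le\frac{2p}{Mq}$. ∎

Linking thus fails once each record has a growing number of false links. Counting tolerates $o(M^{2/3})$ false links per record.

### 3.6 The Missing Ingredient: The False Link Rate

The sum $S_2$ subtracts about $qM^2/2$ links, so it needs a very accurate value of $q$. Suppose we only know that $q\le\bar q$. Let $R^*(M,\bar q)$ be the minimax risk when the maximum also runs over $q\in[0,\bar q]$.

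Screening does not use $q$. Using the weights of Lemma 1 for $q=0$, define

$$
S_j(x)=p^{-\binom j2}\sum_{Q\subseteq U,\,|Q|=j}\ \prod_{e\subseteq Q}(Y_e-x),\qquad
\Psi_h(x)=\sum_{1\le j<s,\ j\ne2}a_jS_j(x)+\sum_Bw_{|B|}.
$$

The omitted term is $a_2D/p$, where $D=\sum_{e\subseteq U}(Y_e-q)$ is not observable. We recover it from the signed wedge count

$$
\Lambda(x)=\sum(Y_{vv'}-x)(Y_{vv''}-x),
$$

summed over ordered triples of distinct records in $U$.

Let $\hat x$ be the observed link density in $U$, so that $\hat x-q=D/\binom u2$. Expanding the product gives the exact identity

$$
D^2=\frac{u(u-1)}{4(u-2)}\big(\Lambda(q)-\Lambda(\hat x)\big),\qquad u\ge3.\tag{5}
$$

It remains to estimate $\Lambda(q)$. Let $g(k)$ be the mean of $\Lambda(0)$ on the unresolved vertices of $G(k,p)$. This function is bounded by Lemma 1. Since $g(1)=g(2)=0$, its coefficient $a_2$ vanishes, so $n(g)$ can be estimated without $D$. Put

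$$
\hat D=\left[\frac{u(u-1)}{4(u-2)}\big(\Psi_g(\hat x)-\Lambda(\hat x)\big)_+\right]^{1/2},\qquad
\hat n^*=\Psi_1(\hat x)-\hat D/p .\tag{6}
$$

We take $\hat x=\hat D=0$ if $u\le2$, and we truncate $\hat n^*$ to $[0,M]$.

**Theorem 4.** *For $1/M\le\bar q\le p$,*

$$
c\le\frac{R^*(M,\bar q)}{\min\{M^2,\ M^{5/2}\bar q\}}\le C,
$$

*and $\hat n^*$ attains the upper bound. If at least $\delta M$ entities have exactly two records, then also $\mathbb E(\hat n^*-n)^2\le CM^3\bar q^{\,2}$.*

**Remark.** When duplicates are common and there are $O(M)$ false links, the error is $O(\sqrt M)$ with no knowledge of $q$. The lower bound persists even if one is given $O(M^{3/2})$ further independent labels of known non-matches.

### 3.7 Putting it all Together

The procedure has three steps.

1. **Screen** the observed graph, and find its cores and the set $U$.
2. **Count** signed cliques in $U$.
3. **Estimate** $n$ by (4) if $q$ is known, and by (6) otherwise.

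By Lemma 1, the weights beyond the first $O(\log M)$ can be replaced by $h(k)$ at negligible cost. Apart from tabulating weights, which do not depend on the data, the running time is polynomial, though of high degree.

If entities have at most three records, no screening is needed and (3) obeys the same risk bounds. It is a function of the numbers of edges, wedges and triangles. When $q=O(1/M)$, it can be computed from the list of links in expected time $O(M)$.

## 4 Discussion

Within model (1), counting is easier than resolving by a polynomial factor in the tolerable false link rate. The hardest instances involve only singletons, pairs and triples. Since Theorem 2 allows access to every label, it also shows that a classifier with a fixed false positive rate cannot give a consistent count, even if it is run on all pairs.

The model has limits. LSH produces dependent samples, real error rates vary between records, and $p$ must be estimated. Our theorems do not cover these effects, and we have not reanalyzed the Syrian data. It remains open whether the optimal risk can be attained for arbitrary entity sizes in time nearly linear in the number of links.

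## Appendix A: Unique Entity Estimation Proofs

Let $X$ be the subgraph of true links in $G'$. A $j$-set meeting $t$ entities has the fewest crossing pairs when $t-1$ of its parts are singletons. It therefore contains at least

$$
\kappa(j,t)=\binom t2+(t-1)(j-t)
$$

crossing pairs.

### A.1 Expectation: Proof of Lemma 1

For $k<s$ there are no cores, and $\mathbb EF_k=h(k)$ by (2).

Let $\delta_k$ be the probability that the $k$ vertices do not form a single core. Fix two vertices $v,v'$ and choose $\lfloor(k-2)/(s-1)\rfloor$ disjoint $(s-1)$-sets $W$ among the others. Independently for each $W$, with probability at least $p^{s^2}$, both $W\cup\{v\}$ and $W\cup\{v'\}$ are cliques. This puts $v$ and $v'$ in the same core. A union bound over $v,v'$ gives $\delta_k\le Ce^{-ck}$. Also $\delta_k<1$ for $k\ge s$, so $\inf_{k\ge s}(1-\delta_k)>0$.

For $k\ge s$, the required equation is

$$
(1-\delta_k)w_k+\mathbb E[F_k;\ \text{not a single core}]=h(k).\tag{7}
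$$

The second term involves only $w_j$ with $j<k$, so (7) determines $w_k$. On that event $|F_k|\le Ck^s+k\max_{j<k}|w_j|$. Hence

$$
|w_k|\le C+Ck\delta_k\max_{j<k}|w_j|.
$$

The factor $Ck\delta_k$ is eventually below $1/2$, so the weights are bounded. Equation (7) then gives $|w_k-h(k)|\le Ce^{-ck}$.

Finally, $F_k=w_k$ and $u_k=0$ outside an event of probability $\delta_k$. On that event both are polynomially bounded in $k$. This proves the moment bounds. ∎

### A.2 Screening

**Lemma 2.** *If $q\le M^{-1/3}$, then with probability at least $1-M^{-2}$ the screened graph and $X$ have the same $s$-cliques.*

*Proof.* For an $s$-set $T$, let $E_T$ be an entity containing the most members of $T$. A record outside $E_T\cup T$ forms at least seven crossing pairs with $T$. Such records join $\Gamma(T)$ independently, each with probability at most $q^7$. Thus

$$
\Pr\big(|\Gamma(T)\setminus E_T|\ge14\text{ for some }T\big)\le M^{14}(Mq^7)^{14}\le M^{-14/3}.
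$$

Condition on the labels of pairs meeting $T$. Suppose that $|\Gamma(T)|\ge\log^2M$ and $|\Gamma(T)\setminus E_T|\le13$. The number of neighbors in $\Gamma(T)$ of a record $v\notin T$ is stochastically at least $\operatorname{Bin}(|\Gamma(T)|-14,p)$ if $v\in E_T$. Otherwise it is stochastically at most $13+\operatorname{Bin}(|\Gamma(T)|,q)$.

By Hoeffding's inequality and a union bound, $K(T)=E_T\setminus T$ for all such $T$, except with probability $M^{15}e^{-c\log^2M}$. In that case only false links are marked.

Call an entity *large* if it has at least $\log^3M$ records. Except with probability $M^{14}e^{-c\log^3M}$, every $s$-subset $T$ of a large entity has $|\Gamma(T)|\ge\log^2M$. A false link at a record $v$ of a large entity $E$ is then marked by any $s$-set $T\subseteq E\setminus\{v\}$.

Any surviving mixed $s$-clique therefore meets no large entity. The expected number of such cliques in $G'$ is at most

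$$
(\log M)^C\sum_{t=2}^{14}M^{t-\kappa(14,t)/3}\le(\log M)^CM^{-7/3}.
$$

Here the exponent is convex in $t$, equals $-7/3$ at $t=2$, and is smaller at $t=14$. The failure probabilities sum to $o(M^{-2})$. ∎

From now on we define the cores and $U$ using $X$. Our estimators are truncated, so this changes their mean squared errors by $O(1)$. The variables $u_E=|U\cap E|$ are now independent, with bounded moments.

### A.3 Variance: Theorem 1 and the Upper Bounds in Theorem 2

Let $W_{j,t}$ be the sum of $Z_Q$ over the $j$-sets $Q\subseteq U$ meeting exactly $t$ entities. Expression (4) equals

$$
\sum_EF(E)+\sum_{2\le t\le j<s}a_jW_{j,t},\tag{8}
$$

where the $F(E)$ are independent and distributed as $F_{|E|}$. By Lemma 1, the first sum has mean $n(h)$ and variance at most $Cn$.

Condition on $X$. The crossing variables $Z_e$ remain independent and centered. Every record of a mixed set lies on one of its crossing pairs, so distinct mixed sets have distinct, nonempty sets of crossing pairs. The mixed terms $Z_Q$ are therefore conditionally centered and orthogonal. In particular, (8) has mean $n(h)$.

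Given $t$ entities, at most $\prod u_E^{\,j}$ sets in $W_{j,t}$ meet exactly those entities. This product has bounded mean, so

$$
\mathbb EW_{j,t}^2\le Cn^tq^{\kappa(j,t)},\qquad \mathbb EW_{j,j}^2\le\binom Mj\rho^{\binom j2}.\tag{9}
$$

The ratio of $n^{t+1}q^{\binom{t+1}2}$ to $n^tq^{\binom t2}$ is $nq^t$, which is at most 1 for $t\ge3$. A term with $j>t$ has at least one further factor $q$. So the terms $W_{j,t}$ other than $W_{2,2}$ and $W_{3,3}$ have total second moment at most

$$
C(q+nq^3)(n^2q+n^3q^3).\tag{10}
$$

This proves Theorem 1. It also proves the upper bound in Theorem 2(a), since the bound $M^2$ is trivial when $q>M^{-1/3}$.

Now put

$$
\sigma_2^2=\binom M2\rho,\qquad\sigma_3^2=\binom M3\rho^3,\qquad\sigma^2=\sigma_2^2+\sigma_3^2 .
$$

Under the hypotheses of Theorem 2(b), both $Cn$ and (10) are $o(\sigma^2)$. The risk of the SCE is therefore at most $(1+o(1))\sigma^2$. Since $\rho\sim q/p^2$, this is the stated value. ∎

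### A.4 Normality: Proof of Theorem 3

Replace the labels of the matches in $U$ by fresh Bernoulli$(q)$ variables, and call the resulting signed counts $S_2^\circ$ and $S_3^\circ$. Given $X$, these are the signed counts of $G(u,q)$. The difference $S_j^\circ-W_{j,j}$ is an orthogonal sum over the $j$-sets that contain a match. Hence

$$
\mathbb E(S_j^\circ-W_{j,j})^2\le Cn^{j-1}q^{\binom j2},\qquad j=2,3.\tag{11}
$$

Let $\phi=n+n^2q+n^3q^3$ and $I=\sum_E(F(E)-1)$. By (8), (10) and (11), the error before truncation is

$$
I-S_2^\circ+S_3^\circ+o_P(\sqrt\phi).
$$

Since $\sqrt\phi=o(n)$ and $M-n\ge\delta n$, truncation is inactive with probability tending to one.

For $2\le k<s$, the variable $F_k$ is a multilinear polynomial in the labels, with top coefficient $\pm(p-q)^{-\binom k2}$. Thus $V(k)\ge(p(1-p))^{\binom k2}$, and $\operatorname{Var}I=n(V)\ge cn$. Lyapunov's theorem and Lemma 1 show that $I/\sqrt{n(V)}$ is asymptotically standard normal. Also $u\ge2\delta n$ and $\operatorname{Var}u\le Cn$, so $u/\mathbb Eu\to1$ in probability.

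Pass to a subsequence on which $nq$ converges in $[0,\infty]$.

- If the limit is 0, both $S_2^\circ$ and $S_3^\circ$ are $o_P(\sqrt\phi)$.
- If it is finite and positive, $S_3^\circ$ is negligible and the binomial central limit theorem applies to $S_2^\circ$.
- If it is infinite, Fact 1 applies.

The normal limits hold conditionally on $X$, so they are asymptotically independent of $I$. In each case the error, divided by the square root of $n(V)+\binom u2\rho+\binom u3\rho^3$, tends to $N(0,1)$. This variance is at least $c\phi$. Theorem 1 gives $\hat n(V)-n(V)=o_P(\phi)$, so the variance may be replaced by $\hat\sigma^2$. ∎

### A.5 A Second Moment Bound

Define a prior as follows. Draw independent $i\sim\text{Poisson}(\mu)$ and $t\sim\text{Poisson}(\tau)$, conditioned on $2i+3t\le M$. Then choose uniformly a partition with $i$ pairs, $t$ triples, and otherwise singletons.

Put $m=\mu+3\tau$ and $N=\binom M2$. For a reference value $m_0\ge0$, let

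$$
\pi=m_0/N,\qquad q_0=q+(p-q)\pi,\qquad\lambda=\frac{(p-q)^2}{q_0(1-q_0)}.
$$

Let $P_*$ be the law of $G(M,q_0)$. Let $L$ be the density, with respect to $P_*$, of the law of the data under the prior.

**Lemma 3.** *Suppose that $q\to0$, $Mq\ge1/2$, $m+m_0=o(\min\{M,M^{5/4}q^{1/2}\})$ and $\tau=O((Mq)^{3/2})$. Then $\pi=o(q)$, $\lambda\rho\to1$, and*

$$
\log\mathbb E_*L^2\le\frac{\lambda(m-m_0)^2}{N}+\frac{6\lambda^3\tau^2}{M^3}+o(1).
$$

*Proof.* We have $\pi=o(M^{-3/4}q^{1/2})=o(q)$. Hence $\lambda\rho\to1$ and $\lambda\pi\to0$.

Let $A$ and $A'$ be the sets of matches of two independent draws from the prior. Independence of the labels gives

$$
\mathbb E_*L^2=\mathbb E\prod_e\big[1+\lambda(1_{e\in A}-\pi)(1_{e\in A'}-\pi)\big]
=\beta^N\,\mathbb E\Big[\alpha^{|A|+|A'|}\sum_{H\subseteq A\cap A'}y^{|H|}\Big],
$$

where

$$
\beta=1+\lambda\pi^2,\qquad\alpha=1-\lambda\pi/\beta\in(0,1],\qquad y=\frac{\lambda}{\alpha^2\beta^2}.
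$$

Indeed, a pair contributes $\beta$, $\beta\alpha$ or $\beta\alpha^2(1+y)$ according as it lies in none, one or both of $A,A'$.

Fix the first partition and the counts $i',t'$ of the second. Generate the second by filling $2i'+3t'$ labeled slots with distinct random records. Each component of the edge set $H$ lies in one entity of each partition. No entity contains two components, because entities have at most three records. So $H$ couples some entities of the first partition with distinct entities of the second.

Write $(M)_v$ for the falling factorial. A prescribed placement of $v$ records into slots has probability $1/(M)_v\le M^{-v}e^{v^2/M}$. For one couple of entities, sum $y^{\#\text{edges}}M^{-\#\text{records}}$ over all components and placements. The totals are as follows.

| Couple | Total weight |
|---|---|
| pair, pair | $2y/M^2$ |
| pair, triple | $6y/M^2$ |
| triple, pair | $6y/M^2$ |
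| triple, triple | $18y/M^2+(18y^2+6y^3)/M^3$ |

The number of ways to choose $c_1,\dots,c_4$ couples of these four kinds is

$$
\frac{(i)_{c_1+c_2}\,(t)_{c_3+c_4}\,(i')_{c_1+c_3}\,(t')_{c_2+c_4}}{c_1!\,c_2!\,c_3!\,c_4!}.
$$

With $J=c_1+\dots+c_4$, we have $v\le3J$ and $J\le M$.

All terms are nonnegative and $m=o(M)$, so removing the conditioning on the Poisson variables costs a factor $1+o(1)$. For $i\sim\text{Poisson}(\mu)$ we have $\mathbb E[\alpha^i(i)_r]=(\alpha\mu)^re^{-\mu(1-\alpha)}$. The same identity holds for $t$, with $\alpha^3$ and $\tau$. The multinomial theorem now gives

$$
\mathbb E_*L^2\le(1+o(1))\,\beta^Ne^{-2\mu(1-\alpha)-2\tau(1-\alpha^3)}\sum_{J\le M}\frac{\nu^J}{J!}e^{9J^2/M},\tag{12}
$$

where

$$
\nu=\frac{2y(\alpha\mu+3\alpha^3\tau)^2}{M^2}+\frac{(18y^2+6y^3)\alpha^6\tau^2}{M^3}
\le\frac{\lambda m^2}N+\frac{6\lambda^3\tau^2}{M^3}+O(q).\tag{13}
$$

The inequality uses $y\alpha^2\le\lambda$ and $\alpha\le1$.

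The hypotheses give $\nu=o(\sqrt M)$. Fix $\eta>0$. The terms of the sum in (12) with $J\le\eta\sqrt M$ total at most $e^{\nu+9\eta^2}$. For large $M$, each other term is at most $(e^{10}\nu/J)^J\le e^{-J}$. Since $\eta$ is arbitrary, the sum is at most $e^{\nu+o(1)}$.

Finally, $\lambda\pi-\lambda^2\pi^3\le1-\alpha\le\lambda\pi$ and $1-\alpha^3\ge3(1-\alpha)-3(1-\alpha)^2$. Therefore

$$
N\log\beta-2\mu(1-\alpha)-2\tau(1-\alpha^3)\le\lambda\pi^2N-2\lambda\pi m+2m\lambda^2\pi^3+6\tau\lambda^2\pi^2 .
$$

The last two terms are $o(1/M)$ and $o(q^{1/2})$. Adding (13) and using $\pi^2N-2\pi m+m^2/N=(m-m_0)^2/N$ proves the lemma. ∎

### A.6 Minimax Risk: The Lower Bounds in Theorem 2

*Part (b).* We reduce the problem to a Gaussian shift experiment. The step from second moments to likelihood ratios follows the idea of small subgraph conditioning (Janson, 1995).

Fix a finitely supported prior $\gamma$ on points $\theta=(\theta_2,\theta_3)\in\mathbb R\times[0,\infty)$. Take $m_0$ to be a large constant multiple of $\sigma$, and set

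$$
m=m_0+\theta_2\sigma_2,\qquad\tau=\theta_3\sigma_3,\qquad\mu=m-3\tau\ge0 .
$$

Let $P_\theta$ be the law of the data under the prior of Section A.5, and let $L_\theta$ be its density. We have $\sigma\asymp M\sqrt q+(Mq)^{3/2}$, which is $o(M)$ and $o(M^{5/4}q^{1/2})$. Lemma 3 therefore gives

$$
\mathbb E_*L_\theta^2\le e^{|\theta|^2}+o(1).\tag{14}
$$

Compute $S_2$ and $S_3$ on all records, and put $\zeta=((S_2-m_0)/\sigma_2,\ S_3/\sigma_3)$. Under $P_\theta$, the within-entity parts of $S_2$ and $S_3$ are $m+O_P(\sqrt m)$ and $\tau+O_P(\sqrt\tau)$. Here $\sqrt m=o(\sigma_2)$ and $\sqrt\tau=o(\sigma_3)$. By (9), $\mathbb EW_{3,2}^2\le CM^2q^2=o(\sigma_3^2)$. So (11) and Fact 1 give $\zeta\Rightarrow N(\theta,I_2)$ under $P_\theta$.

At $\theta=0$, (14) shows that the total variation distance between $P_\theta$ and $P_*$ tends to zero. Hence, under $P_*$, $\zeta$ converges to $\xi\sim N(0,I_2)$.

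Let $f_\theta(z)=e^{\theta\cdot z-|\theta|^2/2}$, and let $f=\min(f_\theta,r)$ for a constant $r$. Then

$$
\limsup\mathbb E_*\big(L_\theta-f(\zeta)\big)^2\le e^{|\theta|^2}-2\,\mathbb Ef(\xi+\theta)+\mathbb Ef(\xi)^2=\mathbb E\big(f_\theta(\xi)-f(\xi)\big)^2 .
$$

The right side tends to zero as $r\to\infty$. Thus $L_\theta-f_\theta(\zeta)\to0$ in $P_*$-probability, and the vector $(L_\theta)_\theta$ converges in law to $(f_\theta(\xi))_\theta$.

Pass to a subsequence on which $(-\sigma_2,\sigma_3)/\sigma$ converges to a unit vector $b$. Under $P_\theta$, the count $n=M-i-2t$ differs from $M-m+\tau$ by $O(\sqrt\sigma)$ in $L^2$. So $(n-M+m_0)/\sigma\to b\cdot\theta$ in $L^2$, and any estimator of $n$ yields an estimator of $b\cdot\theta$. It follows that

$$
\liminf\frac{R(M,q)}{\sigma^2}\ge\liminf\ \mathbb E_*\min_{d\in\mathbb R}\sum_\theta\gamma(\theta)L_\theta\,(d-b\cdot\theta)^2 .
$$

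The minimum is a nonnegative continuous function of $(L_\theta)_\theta$. By Fatou's lemma, the right side is at least the Bayes risk under $\gamma$ for estimating $b\cdot\theta$ from one observation of $N(\theta,I_2)$.

That Bayes risk is unchanged by translating $\gamma$, so every finitely supported prior on $\mathbb R^2$ is available. The supremum of these Bayes risks is the Gaussian minimax value $|b|^2=1$. This proves (b).

*Part (a).* We first show that $R(M,q)\ge cM$. Fix $\lfloor M/2\rfloor$ disjoint pairs and make each one an entity independently with probability $1/2$. All other records are singletons. The posterior factorizes over these pairs. For each pair, the outcome $Y_e=0$ contributes

$$
\frac{(1-p)(1-q)}{2(2-p-q)}\ge\frac{1-p}4
$$

to the expected posterior variance. This gives the claim.

Next, $R(M,q)$ is nondecreasing in $q\in[0,p]$. Indeed, for $q<q'\le p$, replace each label by a fresh Bernoulli$(p)$ variable with probability $(q'-q)/(p-q)$. This turns the rates $(p,q)$ into $(p,q')$.

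Let $\psi$ be the denominator in (a), and suppose that $R(M,q)/\psi\to0$ along a sequence. Since $R\ge cM$, we must have $Mq\to\infty$. Choose $\varepsilon\to0$ so slowly that $R(M,q)=o(\varepsilon^3\psi)$ and $\varepsilon M^{2/3}\to\infty$. Part (b) applies to $q'=\min\{q,\varepsilon M^{-1/3}\}$ and gives

$$
R(M,q)\ge R(M,q')\ge c\,\varepsilon^3\psi .
$$

This is a contradiction. All the priors used have entities of size at most three. ∎

### A.7 Unknown False Link Rate: Proof of Theorem 4

*Lower bound.* In Lemma 3, take

$$
q=\tfrac12\min\{\bar q,M^{-1/2}\},\qquad\tau=0,\qquad\mu=m_0=\varepsilon M^{5/4}q^{1/2},
$$

where $\varepsilon\to0$ and $\mu\to\infty$. Then $\mathbb E_*L^2\to1$, so the total variation distance between the two laws tends to zero.

The law $P_*$ is model (1) with $n=M$ and false link rate $q_0\le\bar q$. Under the prior, $n\le M-\mu/2$ with probability tending to one. Hence $R^*\ge c\mu^2=c\,\varepsilon^2M^{5/2}q$. Since $\varepsilon$ may tend to zero arbitrarily slowly, the lower bound follows by contradiction as in Section A.6.

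Each extra label of a known non-match adds Kullback–Leibler divergence $O(\pi^2/q)=O(\varepsilon^2M^{-3/2})$. This proves the claim in the remark after Theorem 4.

*Upper bound.* Both upper bounds are trivial for $\bar q>M^{-1/2}$, so assume $\bar q\le M^{-1/2}$. Write $\|\cdot\|$ for the $L^2$ norm. We first show that only the edge term is sensitive to the centering.

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-M^{-2}$ such that, for $3\le j<s$,*

$$
\big\|(S_j(\hat x)-S_j(q))1_{\mathcal G}\big\|\le(\log M)^C .
$$

*Proof.* The difference is zero when $u\le2$, so consider $u\ge3$. Let $\ell=\log^2M$. Let $\mathcal G$ be the event that every $u_E\le\ell$ and that $|D|\le2\ell u$.

The first condition fails with probability at most $M\sup_{k>\ell}\delta_k$. When it holds, matches contribute at most $\ell u$ to $|D|$. By Hoeffding's inequality given $X$, crossing pairs contribute more than $\ell u$ with probability at most $2e^{-4\ell^2}$. So $\mathcal G$ has the stated probability. On $\mathcal G$, the difference $d=\hat x-q$ satisfies $|d|\le6\ell/u$.

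Write $S_j$ as a sum over ordered $j$-tuples and expand $\prod(Y_e-q-d)$. Up to bounded constants, $S_j(\hat x)-S_j(q)$ is a sum of boundedly many terms

$$
d^{\,i}\sum_{\text{tuples}}\ \prod_{e\in H}(Y_e-q).\tag{15}
$$

Here $H$ is a graph on the $j$ positions that omits $i\ge1$ pairs. The tuples follow a prescribed pattern that says which positions share an entity.

Suppose that the pattern has $t$ entities and that $H$ has $r$ crossing pairs. Let $t_1$ of the entities be touched by those pairs, and put $t_0=t-t_1$. Every crossing pair of positions is in $H$ or is omitted, so $i+r\ge\kappa(j,t)$.

Condition on an $X$ with all $u_E\le\ell$. The sum in (15) is a linear combination of at most $\ell^Cu^{t_1}$ orthogonal monomials in the centered crossing labels. Each monomial has second moment at most $q^r$. It determines the touched entities, so its coefficient is at most $\ell^Cu^{t_0}$ in absolute value. Since $q\le u^{-1/2}$, the conditional norm of (15) on $\mathcal G$ is at most

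$$
\ell^C\,u^{\,t_0+t_1/2-i-r/4}.
$$

It remains to check that the exponent is not positive. If $t_1=0$, then $r=0$ and $i\ge\max\{1,\kappa(j,t)\}\ge t$, because $j\ge3$.

Otherwise $t_1\ge2$. All pairs between touched and untouched entities are omitted, so $i\ge\max\{1,2t_0\}$ and hence $i-t_0\ge1$. Also $(i-t_0)+r\ge\binom t2-t_0\ge\binom{t_1}2$. Therefore

$$
(i-t_0)+\frac r4\ \ge\ \frac34+\frac14\binom{t_1}2\ \ge\ \frac{t_1}2 .
$$

The last step is the inequality $(t_1-2)(t_1-3)\ge0$. ∎

Put $\Delta=M^{3/2}\bar q$. Each of $\sqrt M$, $Mq$, $M\sqrt q$ and $(Mq)^{3/2}$ is at most $\Delta$, and $\Delta\le M$. We claim that

$$
\|\Psi_h(q)+a_2D/p-n(h)\|\le C\Delta,\qquad\|\Lambda(q)-n(g)\|\le C\Delta,\qquad\big\||D|-D\big\|\le C\Delta .\tag{16}
$$

For the first bound, change the centering from $q$ to 0 in all within-entity products. The total change is at most $Cq\sum_Eu_E^s$, which has norm at most $CMq$. The within-entity part then has mean $n(h)$ and variance at most $CM$, by Lemma 1 with $q=0$. The mixed terms are bounded as in (9).

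For the second bound, treat the within-entity wedges in the same way. Unordered wedges with two crossing pairs are orthogonal given $X$, so their sum has second moment at most $CM^3q^2$. The wedges with one crossing pair form a linear combination of centered crossing labels. A pair between $E$ and $E'$ has coefficient at most $2(u_E+u_{E'})$ in absolute value, so this part has second moment at most $CM^2q$.

For the third bound, write $D=D_1+D_2$, where $D_1\ge0$ is the number of true links in $U$ and

$$
D_2=-q\sum_E\binom{u_E}2+\sum_{\text{crossing }e\subseteq U}(Y_e-q).
$$

Then $0\le|D|-D\le2|D_2|$ and $\|D_2\|\le C(Mq+M\sqrt q)$. This proves (16).

Let $\Xi=|\Psi_g(\hat x)-\Lambda(q)|$. Since $a_2=0$ for $g$, Lemma 4 and (16) give $\|\Xi1_{\mathcal G}\|\le C\Delta$. They also give

$$
\|(\hat n^*-n)1_{\mathcal G}\|\le C\Delta+p^{-1}\big\|(\hat D-|D|)1_{\mathcal G}\big\|.
$$

If $u\le2$, then $\big|\hat D-|D|\big|\le1$. Otherwise (5) and (6) give

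$$
(\hat D-|D|)^2\le|\hat D^2-D^2|\le M\,\Xi .
$$

The complement of $\mathcal G$ contributes $O(1)$ to the risk. The risk is therefore at most $C(\Delta^2+M\Delta)\le CM^{5/2}\bar q$.

Finally, suppose that at least $\delta M$ entities have exactly two records. Then $D_1$ dominates a $\operatorname{Bin}(\lceil\delta M\rceil,p)$ variable. By Chebyshev's inequality, $D\ge p\delta M/2$ outside an event of probability $C\Delta^2/M^2$. That event contributes at most $C\Delta^2$ to the risk. Off it,

$$
\big|\hat D-|D|\big|\le M\,\Xi/|D|\le C\,\Xi .
$$

The risk is then at most $C\Delta^2=CM^3\bar q^{\,2}$. ∎
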